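Claude

*Autonomous unpublished manuscript*

UDC 519.35

# ON THE UNDECIDABILITY OF CONSTRAINED LINEAR CONTROL PROBLEMS WITH CONSTANT COEFFICIENTS

**Abstract.** We consider linear control problems on the interval $[0,1]$ with constant rational coefficients, bounded controls, and finitely many linear inequalities on the phase coordinates and controls. The projections of their attainable sets are exactly the compact convex sets that a program can describe by listing rational half-spaces. Hence feasibility is undecidable, and the optimal value of a feasible problem can be a noncomputable number. Exact questions remain undecidable for strictly feasible problems. These include whether the zero process is optimal, and whether Bellman's bottleneck problem with nonnegative data has a given value.

Krivenkov $(^1)$ sought optimality conditions, written as inequalities, that a machine could apply to dynamic problems of economics with mixed and phase constraints. For linear problems his conditions are sufficient, while their necessity requires a regularity assumption. The simplest problems of this kind have constant coefficients. They are the continuous linear programs of Bellman $(^2)$, and it has long been hoped that they could be solved exactly, as finite linear programs are. Tyndall $(^3)$ proved a duality theorem for nonnegative data. Weiss $(^4)$ and Shindin and Weiss $(^5)$ found finite simplex methods for classes in which no constraint contains both a control and an integral of a control. Without phase constraints, Dantam and Pouly $(^6)$ showed that bounded-time reachability is decidable, conditionally on the decidability of a theory of real elementary functions.

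The present paper shows that no exact algorithm exists for the general problem. One linear system, as its initial state varies, produces every compact convex subset of a cube as a projection of its attainable set (Theorem 2). This yields a complete description of the projected attainable sets and optimal values that occur with rational data (Theorem 3). We then exhibit problems for which the conditions of $(^1)$ are necessary and sufficient, and yet no algorithm can tell whether they hold at the zero process (Theorem 4). The exact value of the bottleneck problem and controllability within a polytope are also undecidable (Theorems 5 and 6).

The earlier simulations of machines by dynamical systems known to us use nonlinear or piecewise defined dynamics $(^{7-9})$, or a nonconvex control set in discrete time $(^{10})$. Here the admissible processes form a convex set, and the dynamics contain no switch. We borrow the coding of stacks from $(^8)$, the compression of infinitely many steps into finite time from $(^9)$, and the splitting of variables by cases from Balas $(^{11})$. Two further devices let these work in a linear problem. Branching is forced by keeping the data on a parabola. A clock is supplied by a variant of Fuller's chattering problem $(^{12,13})$ with rational switching times.

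Throughout, $|\cdot|$ is the maximum norm, vector inequalities are componentwise, and polytopes are bounded.

I. **Problem A.** Given matrices $E,F,P_0,P_1,P_2$ and a vector $\gamma$, find an infinite sequence of vectors $w_0,w_1,\dots$ such that

$$Fw_0=\gamma,\qquad Fw_{k+1}=Ew_k,\qquad (P_0+\theta P_1+\theta^2P_2)w_k\ge0\quad(0\le\theta\le1). \tag{1}$$

**Lists.** Fix $d\ge1$. A *list* is a finite or infinite sequence of inequalities

$$m_0+m_1a_1+\dots+m_da_d\ge0 \tag{2}$$

with integer coefficients. Every compact convex set in $\mathbb R^d$, including the empty set, is the solution set of a list. We call the set *effective* if such a list is printed by a program. The program may run forever.

For $a\in[0,1]^d$, a list can be checked with one register $z\in[-1,1]$ and finitely many commands:

- *idle*: leave $z$ unchanged;
- *add $\epsilon$*, where $\epsilon\in\{-1,0,1\}^{d+1}$: replace $z$ by $\dfrac z2+\dfrac{\epsilon_0+\epsilon_1a_1+\dots+\epsilon_da_d}{2(d+1)}$;
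- *test*: require $z\ge0$, and replace $z$ by $0$.

Indeed, write the coefficient vector of (2) as $\sum_{k<n}2^k\epsilon^{(k)}$. Starting from $z=0$, add $\epsilon^{(0)},\dots,\epsilon^{(n-1)}$ in this order. Then $z$ is the left side of (2) divided by $2^n(d+1)$, and a test checks (2).

**The machine.** Consider a deterministic machine with finitely many states and finitely many stacks, each holding a finite or infinite binary word. A *case* consists of a state and, for each stack, its top symbol or the fact that it is empty. The case determines the next state, one operation on each stack (push, pop or nothing), and one register command. The machine never reads $z$ or $a$.

Two stacks simulate a Turing tape. We may therefore fix a machine of this kind which behaves as follows when its first stack holds an input and the others are empty.

- On input $1$ followed by a program, it simulates the program and issues the commands that check each printed inequality.
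- On input $0$ followed by the text of a list, possibly infinite, it reads the inequalities in turn and issues the commands that check them.

At all other steps, including the first, it issues *idle*. It never stops, and never returns to its initial state $q_0$.

Represent a word $\omega_1\omega_2\dots$ by $s=\sum_i(2\omega_i+1)4^{-i}$. The empty word, words beginning with $0$, and words beginning with $1$ go respectively into the disjoint intervals

$$\{0\},\qquad[1/4,1/2],\qquad[3/4,1].$$

Pushing $\omega$ is the map $s\mapsto(s+2\omega+1)/4$, and popping $\omega$ is its inverse. Thus a case $j$ has a state $q(j)$, a next state $q'(j)$, and, for each stack $i$, one of these intervals $J_{ji}$ and a rational map $s\mapsto\alpha_{ji}s+\beta_{ji}$.

The *code* of a configuration with state $q$ and stacks $s_i$ is $(e_q,(s_i),(s_i^2))$, where $e_q$ is a coordinate unit vector.

**The inequalities.** Let $w=((\lambda_j),(s_{ji}),(r_{ji}),z,z',a,a')$, and put

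$$\Lambda=\sum_j\lambda_j,\qquad \Lambda_0=\sum_{q(j)=q_0}\lambda_j,\qquad \vartheta=3\theta-1.$$

Let $L_j(z,a,\Lambda)$ be the new register value under the command of case $j$, with $\epsilon_0$ replaced by $\epsilon_0\Lambda$. Define $P_0,P_1,P_2$ by the homogeneous linear inequalities

$$\lambda_j\ge0,\qquad s_{ji}\in\lambda_jJ_{ji},\qquad r_{ji}-2\vartheta s_{ji}+\vartheta^2\lambda_j\ge0, \tag{3}$$

$$|z'-L_j|\le2(\Lambda-\lambda_j),\qquad z\ge\lambda_j-\Lambda\ \text{ if case $j$ issues a test}, \tag{4}$$

$$0\le a'\le\Lambda,\qquad |a'-a|\le\Lambda_0. \tag{5}$$

Define also $\Pi w=a'$ and

$$Fw=\Big(\sum_j\lambda_je_{q(j)},\ \Big(\sum_js_{ji}\Big)_i,\ \Big(\sum_jr_{ji}\Big)_i,\ z,\ a\Big),$$

$$Ew=\Big(\sum_j\lambda_je_{q'(j)},\ \Big(\sum_j(\alpha_{ji}s_{ji}+\beta_{ji}\lambda_j)\Big)_i,\ \Big(\sum_j(\alpha_{ji}^2r_{ji}+2\alpha_{ji}\beta_{ji}s_{ji}+\beta_{ji}^2\lambda_j)\Big)_i,\ z',\ a'\Big).$$

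**Lemma 1.** *Let $Fw=(e_q,(s_i),(s_i^2),z,a)$, where the first three entries code a configuration, $|z|\le1$, and $a\in[0,1]^d$. Then (3)–(5) hold for all $\theta\in[0,1]$ if and only if:*

*a) $\lambda_j=1$ for the case of the configuration and $\lambda_j=0$ for all other cases, while $s_{ji}=\lambda_js_i$ and $r_{ji}=\lambda_js_i^2$;*

*b) $z'$ is the result of the command issued, and $z\ge0$ if this command is a test;*

*c) $a'\in[0,1]^d$, and $a'=a$ unless $q=q_0$.*

*In that event $|w|\le1$, and $Ew$ consists of the code of the next configuration, $z'$ and $a'$.*

**Proof.** The first entry of $Fw$ gives $\Lambda=1$. Suppose that (3)–(5) hold. For fixed $i$, the quadratic polynomials in (3) are nonnegative on $[-1,2]$, and their sum over $j$ is $(\vartheta-s_i)^2$. Each therefore vanishes at the interior point $s_i$, together with its derivative. So the $j$th polynomial equals $\lambda_j(\vartheta-s_i)^2$, which means that $s_{ji}=\lambda_js_i$ and $r_{ji}=\lambda_js_i^2$.

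If $\lambda_j>0$, then $q(j)=q$, and $s_i\in J_{ji}$ for every $i$. Only the case of the configuration has these properties. This proves a). Now (4) for that case gives b), and (5) gives c).

Conversely, a) gives (3), and with c) it gives (5). Statement b) gives (4) for the case of the configuration. For the other cases (4) holds because $z,z',L_j\in[-1,1]$. The last assertion follows by substitution. ∎

**Theorem 1.** *For every $d$ there are rational matrices $E,F,P_0,P_1,P_2,\Pi$ and a quadratic polynomial $\gamma(s)$ with rational vector coefficients having the following property. For every compact convex $K\subset[0,1]^d$ there is $s\in[0,1]$ such that, for $\gamma=\gamma(s)$:*

*a) along every solution of (1), $|w_k|\le1$ and $\Pi w_k$ is independent of $k$;*

*b) the values of $\Pi w_0$ over all solutions form exactly the set $K$.*

*If $K$ is cut out of the cube by the list that a program prints, then a rational $s$ can be computed from the program.*

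**Proof.** Give the machine a list for $K$, or the program, as input. Let $s$ represent this input word. Let $\gamma(s)$ consist of the code of the initial configuration, $z=0$ and $a=0$.

By Lemma 1 and induction, a solution of (1) chooses an arbitrary $a'\in[0,1]^d$ at the first step. Thereafter it keeps this point and follows the machine. It continues indefinitely exactly when the point passes every test, that is, when it lies in $K$. A program is a finite word, so in that case $s$ is rational. ∎

II. We now realize Problem A in finite time and with constant coefficients.

**Problem B.** Given a polytope $Z\subset\mathbb R^n\times\mathbb R^n$ and vectors $\xi,c$, find a Lipschitz function $x$ on $[0,1]$ that provides

$$\max\{c\cdot x(1):\ \dot x=u,\ \ (x(t),u(t))\in Z\ \text{a.e.},\ \ x(0)=\xi\}.$$

The problem is *rational* if $Z,\xi,c$ are rational. Let $\mathcal A_d(Z,\xi)$ be the set of values of $(x_1(1),\dots,x_d(1))$ over all admissible processes. Linear equations between $x$ and $u$ may be included in the definition of $Z$. We may therefore use higher derivatives, by making the lower ones phase coordinates.

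**The clock.** Define $S$ on $[0,\infty)$ by $S(0)=0$ and

$$S(\tau)=\tfrac12\big(\tau-\tfrac7{10}\big)\big(\tau-\tfrac{14}5\big)\quad(1\le\tau\le7),\qquad S(7\tau)=-49S(\tau).$$

The quadratic has values $-27/100$ and $49\cdot27/100$ at $1$ and $7$, and derivatives $-3/4$ and $21/4$. Hence $S$ is continuously differentiable, and for every integer $k$,

$$S''=(-1)^k\ \text{ on }(7^k,7^{k+1}),\qquad S'(7^k)=(-1)^{k+1}\tfrac34\,7^k. \tag{6}$$

Put $\tau_*=14/5$. The sign of $S$ on $(7^k\tau_*,7^{k+1}\tau_*)$ is $(-1)^k$.

On $[1,7]$ we have $S+\frac9{32}\tau^2=\frac{25}{32}(\tau-\frac{28}{25})^2$. On the same interval $\frac9{32}\tau^2-S$ is concave and is positive at both ends. Therefore $|S|\le\frac9{32}\tau^2$ everywhere. Equality holds at the points $\tau_k=\frac{28}{25}7^k$, where the sign of $S$ is $(-1)^{k+1}$. Finally,

$$\kappa=\int_0^1\tau|S|\,d\tau=\frac1{7^4-1}\int_1^7\tau|S|\,d\tau$$

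is rational.

**Lemma 2.** *Let $y$ have a Lipschitz derivative on $[0,1]$, and let*

$$y(1)=S(1),\quad y'(1)=S'(1),\quad |y''|\le1,\quad |y|\le\tfrac9{32}\tau^2,\quad \int_0^1\tau|y|\,d\tau\le\kappa.$$

*Then $y=S$.*

**Proof.** We construct an adjoint function. Put

$$\varphi_1(\tau)=\int_0^\tau(\tau-s)\,s\operatorname{sgn}S(s)\,ds,\qquad \varphi_2(\tau)=\sum_{k\in\mathbb Z}(-1)^{k+1}\tau_k^2(\tau-\tau_k)_+.$$

Both satisfy $\varphi_i(7\tau)=-343\varphi_i(\tau)$. Summing geometric series gives, for $\tau_*\le\tau\le7$,

$$\varphi_1=\frac{\tau^3}6-\frac{49}{50}\tau_*^2\tau+\frac{343}{516}\tau_*^3,\qquad \varphi_2=-\frac{49}{50}\tau_0^2\tau+\frac{343}{344}\tau_0^3<0.$$

In particular,

$$\varphi_1(\tau_*)=\tau_*^3\Big(\frac16-\frac{49}{50}+\frac{343}{516}\Big)<0,\qquad \varphi_1(7)=\tau_*^3\Big(\frac{125}{48}-\frac{49}{20}+\frac{343}{516}\Big)>0.$$

Choose $\nu>0$ so that $\varphi=\varphi_1+\nu\varphi_2$ vanishes at $7$. Then $\varphi(1)=0$ and $\varphi(\tau_*)<0$. The second derivative of $\varphi$ is the measure

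$$d\varphi'=\operatorname{sgn}S\cdot\Big(\tau\,d\tau+\nu\sum_k\tau_k^2\delta_{\tau_k}\Big).$$

On $[\tau_*,7]$ the function $\varphi$ is convex. So it is negative on $[\tau_*,7)$, and $\varphi'(7)>0$. Consequently $\varphi'(1)=-\varphi'(7)/49<0$. Since $\varphi$ is concave on $[1,\tau_*]$, it is negative on $(1,\tau_*]$ as well. By scaling and (6), $\varphi S''<0$ almost everywhere.

It follows that $\varphi\,(y''-S'')\ge0$ almost everywhere, with equality only where $y''=S''$. Integrate by parts twice. The boundary terms vanish because $\varphi(0)=\varphi'(0)=0$ and because $y-S$ vanishes at $1$ together with its derivative. We obtain

$$\int_0^1\varphi\,(y''-S'')\,d\tau=\int_0^1(y-S)\,d\varphi'\le\int_0^1\tau(|y|-|S|)\,d\tau+\nu\sum_{k<0}\tau_k^2\big(|y(\tau_k)|-|S(\tau_k)|\big)\le0.$$

Hence $y''=S''$ almost everywhere, and $y=S$. ∎

**Theorem 2.** *For every $d$ there are a rational polytope $Z$ and a quadratic polynomial $\xi(s)$ with rational vector coefficients such that every compact convex $K\subset[0,1]^d$ equals $\mathcal A_d(Z,\xi(s))$ for some $s\in[0,1]$. If $K$ is cut out of the cube by the list that a program prints, then a rational $s$ can be computed from the program.*

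**Proof.** 1) *The clock.* Introduce phase coordinates $\tau,\chi,y,y_1,H,\dot H$ with initial values $1,1,-\frac{27}{100},-\frac34,0,0$. Write $\sigma=-\dot y_1$ and impose

$$\dot\tau=-1,\quad\dot\chi=-2\tau,\quad\dot y=-y_1,\quad|\sigma|\le1,\quad|y|\le\tfrac9{32}\chi,\quad|y|\le\ddot H,\quad H\le\kappa. \tag{7}$$

Then $\tau=1-t$, $\chi=\tau^2$, and $\int_0^1\tau|y|\,dt\le H(1)\le\kappa$. Lemma 2 forces

$$y=S(\tau),\qquad y_1=S'(\tau),\qquad\sigma=S''(\tau).$$

These functions do satisfy (7), with $\ddot H=|y|$.

Put $t_k=1-7^{-2k-1}$ and $t_k'=1-7^{-2k-2}$, so that $t'_{-1}=0$. For $k\ge0$ we have $\sigma=1$ on the *working intervals* $I_k=[t_k,t_k']$, and $\sigma=-1$ on the *gaps* $[t'_{k-1},t_k]$.

The functions $\rho=\frac34\tau-y_1$ and $\rho'=\frac34\tau+y_1$ mark the ends of these intervals. By (6) they are nonnegative and piecewise linear, with slopes of absolute value $1/4$ or $7/4$, and

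$$\rho(t_k)=\rho'(t_k')=0,\qquad \rho(t)\ge\tfrac14\inf_{k\ge0}|t-t_k|,\qquad \rho'(t)\ge\tfrac14\inf_{k\ge-1}|t-t_k'|. \tag{8}$$

2) *The registers.* Take the data of Theorem 1. Put $\delta=7^{-6}$ and $\mu=(\sum_k\delta^k|I_k|)^{-1}$, a rational number. Introduce vector phase coordinates

$$X,\quad R,\quad Y_0,\quad Y_1,\ \dot Y_1,\quad Y_2,\ \dot Y_2,\ \ddot Y_2,$$

with $X\in\mathbb R^d$ placed first among all coordinates. Initially $R=\gamma(s)$ and the others are zero. For the moment impose the following conditions, which depend on time.

On the working intervals:

$$\dot Y_0=\ddot Y_1=\dddot Y_2=0,\quad \sum_{j=0}^2P_jY_j\ge0,\quad R=FY_0+(\delta E-F)Y_1,\quad \dot X=\mu\Pi Y_0. \tag{9}$$

On the gaps:

$$\dot R=0,\qquad\dot X=0. \tag{10}$$

At the ends:

$$Y_1=Y_2=\dot Y_2=0\ \text{ at }t_k\ (k\ge0),\qquad Y_1=Y_2=Y_0\ \text{ at }t_k'\ (k\ge-1). \tag{11}$$

Given a solution, write the constant value of $Y_0$ on $I_k$ as $\delta^kw_k$. By (9) and (11),

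$$Y_j=\delta^k\theta^jw_k\ \text{ on }I_k,\qquad\theta=(t-t_k)/|I_k|. \tag{12}$$

Hence $R(t_k)=\delta^kFw_k$ and $R(t_k')=\delta^{k+1}Ew_k$. Now (9) and (10) show that $(w_k)$ solves (1). By Theorem 1, $X(1)=\Pi w_0\in K$.

Conversely, let $a\in K$, and take a solution of (1) with $\Pi w_k=a$ and $|w_k|\le1$. Define $Y_j$ on the working intervals by (12). On each gap use the polynomial of degree at most $2j+1$ that matches the derivatives of orders $0,\dots,j$ at both ends, with zero data at $t=0$.

The length of $I_k$ and that of the preceding gap are constant multiples of $7^{-2k}$. By rescaling, the derivative of $Y_j$ of order $i\le j+1$ is $O(7^{-6k}7^{2ki})$ on both intervals. Since $i\le3$, these derivatives are bounded. Define $R$ and $X$ by (9) and (10). The function $R$ is continuous by (1), and $X(1)=a$.

Thus all phase coordinates, including those of the clock, and their derivatives are bounded by an integer $M$ that depends only on $d$. We add the constraints $|x|\le M$, $|u|\le M$. The set of values of $X(1)$ is still exactly $K$.

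3) *Removal of time.* Write (9)–(11) as finitely many scalar linear inequalities $\ell\ge0$. According as an inequality is required on the working intervals, on the gaps, at the $t_k$, or at the $t_k'$, replace it by

$$\ell+M'(1-\sigma)\ge0,\qquad \ell+M'(1+\sigma)\ge0,\qquad \ell+M'\rho\ge0,\qquad\text{or}\qquad \ell+M'\rho'\ge0,$$

now required throughout $[0,1]$.

The bounds $|x|,|u|\le M$ give a bound for every $|\ell|$. The forms in (11) contain only phase coordinates, so the same bounds give Lipschitz constants for them as functions of $t$. Choose an integer $M'$ larger than all these bounds and than four times these constants. By the values of $\sigma$ and by (8), the new inequalities are equivalent to the old ones.

All constraints are now linear with constant rational coefficients. They define $Z$. ∎

III. Theorem 2 has a converse, and together they determine which sets and values occur.

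**Theorem 3.** *A set in $\mathbb R^d$ has the form $\mathcal A_d(Z,\xi)$ with rational $Z$ and $\xi$ if and only if it is an effective compact convex set.*

**Proof.** A rational affine change of coordinates takes a given effective compact convex set into the cube. Apply Theorem 2, and make the inverse change in the first $d$ phase coordinates.

For the converse, let $M$ be a rational bound for $Z$. For each $N\ge1$ consider the finite system

$$x^0=\xi,\qquad\big(\bar x^k,\,N(x^{k+1}-x^k)\big)\in Z,\qquad|\bar x^k-x^k|\le M/N\qquad(0\le k<N).$$

Let $K_N$ be the set of values of the first $d$ coordinates of $x^N$. It is a rational polytope, and its inequalities can be computed by elimination.

An admissible process gives a solution of this system: take $x^k=x(k/N)$, and let $\bar x^k$ be the mean of $x$ over $[k/N,(k+1)/N]$. Hence $\mathcal A_d\subset K_N$.

Now let $a$ belong to every $K_N$. The broken lines through the corresponding points $x^k$ are $M$-Lipschitz. Along a subsequence they converge uniformly, and their derivatives converge weakly in $L^2$. The step functions with values $\bar x^k$ have the same uniform limit. Since $Z$ is closed and convex, the limit is admissible, so $a\in\mathcal A_d$. Thus $\mathcal A_d=\bigcap_NK_N$, and a program can print the inequalities of all the $K_N$. ∎

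**Corollary 1.** *A real number is the optimal value of a feasible rational Problem B if and only if it is the infimum of a computable sequence of rationals. In particular, there is such a problem whose value no algorithm computes to arbitrary prescribed accuracy.*

**Proof.** If $V$ is such an infimum and $V_0\le V$ is an integer, then $[V_0,V]$ is effective. Apply Theorem 3 and maximize $x_1(1)$. Conversely, adjoin $c\cdot x$ as the first phase coordinate and take $d=1$. The value is then $\inf_N\max K_N$.

For the last assertion take $V=-\sum4^{-n}$, summed over the numbers $n$ of the programs that halt. This number is not computable (compare $(^{14})$). ∎

**Corollary 2.** *Let $Z$ be the polytope of Theorem 2 for $d=1$. From a program $\pi$ one can compute rational $s,s'\in[0,1]$ such that:*

*a) Problem B with initial state $\xi(s)$ is feasible if and only if $\pi$ never halts;*

*b) Problem B with initial state $\xi(s')$ is feasible, and $\max x_1(1)$ equals $1$ if $\pi$ never halts and $0$ otherwise.*

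**Proof.** Use the program that simulates $\pi$ and, if $\pi$ halts, prints $-1\ge0$ for a), or $-a_1\ge0$ for b). ∎

IV. **Undecidability of the conditions of optimality.** In the problems constructed so far, no process satisfies all constraints strictly. We now show that exact questions stay undecidable when strict feasibility holds. This section makes no assertion about approximating the optimal value.

**Lemma 3.** *There are integer matrices $D,C$ and a computable map from programs $\pi$ to rational vectors $b=b(\pi)$, with bounded range, such that*

$$Dv(t)+C\int_0^tv\,ds=b,\qquad|v(t)|\le1\qquad\text{a.e. on }[0,1] \tag{13}$$

*has a measurable solution if and only if $\pi$ never halts.*

**Proof.** In Corollary 2a write $Z=\{h(x,u)\ge0\}$, where $h$ is affine with integer coefficients. Let the integer $M$ bound $|u|$ and $|h|$ on $Z$. Put $u=Mv'$ and $h=M(\mathbf 1+v'')$, where $\mathbf 1$ is the vector of ones. Since $x=\xi+M\int_0^tv'\,ds$, admissibility becomes (13) for $v=(v',v'')$ and $b=M\mathbf 1-h(\xi,0)$. The points $\xi(s)$, $0\le s\le1$, form a bounded set. ∎

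Let $m$ be the dimension of $v$. Consider the problem with phase vector $y$ and controls $u,s$:

$$\max\Big\{b\cdot y(1)-\int_0^1\sum_{i=1}^ms_i\,dt:\ \ \dot y=u,\ \ y(0)=0,\ \ -s\le D^{\mathsf T}u+C^{\mathsf T}y\le s,\ \ |u|\le1,\ \ s\le M\mathbf 1\Big\}. \tag{14}$$

Here $M$ is an integer exceeding $|D^{\mathsf T}u+C^{\mathsf T}y|$ for all $|u|,|y|\le1$. There are no pure phase inequalities, and the process $u=0$, $s=\frac M2\mathbf 1$ satisfies all inequalities strictly.

At the zero process $y=u=s=0$, the conditions of Theorem 2 of $(^1)$ ask for an absolutely continuous $\psi$ and bounded measurable $\varepsilon^\pm$ such that

$$\dot\psi=C(\varepsilon^+-\varepsilon^-),\quad\psi=D(\varepsilon^+-\varepsilon^-),\quad\psi(1)=b,\quad\varepsilon^++\varepsilon^-=\mathbf 1,\quad\varepsilon^\pm\ge0. \tag{15}$$

The condition at the left end only determines the multiplier of the initial condition.

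**Theorem 4.** *The zero process is optimal in (14) if and only if (15) has a solution. For $b=b(\pi)$ this happens if and only if $\pi$ never halts. Thus both questions are undecidable, although only the terminal prices $b$ vary.*

**Proof.** Put $\hat v=\varepsilon^+-\varepsilon^-$. System (15) is equivalent to

$$D\hat v(t)+C\int_t^1\hat v\,ds=b,\qquad|\hat v|\le1, \tag{16}$$

which is (13) with time reversed. If (15) has a solution, then every admissible process satisfies

$$b\cdot y(1)=\int_0^1(\psi\cdot u+\dot\psi\cdot y)\,dt=\int_0^1\hat v\cdot(D^{\mathsf T}u+C^{\mathsf T}y)\,dt\le\int_0^1\sum_is_i\,dt.$$

So the zero process is optimal.

Suppose that (16) has no solution. Its left sides, for $|\hat v|\le1$, form a weakly compact convex subset of $L^1$ that does not contain the constant $b$. Separate the two strictly by some $u\in L^\infty$ with $|u|\le1$, and put $y=\int_0^tu\,ds$. Changing the order of integration gives

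$$b\cdot y(1)>\max_{|\hat v|\le1}\int_0^1\hat v\cdot(D^{\mathsf T}u+C^{\mathsf T}y)\,dt=\int_0^1\sum_i\big|(D^{\mathsf T}u+C^{\mathsf T}y)_i\big|\,dt.$$

Taking these absolute values as the $s_i$, we obtain an admissible process of positive value. Lemma 3 completes the proof. ∎

The next theorem concerns the economic model itself, under the sign conditions of the duality theorem in $(^3)$.

**Theorem 5.** *There are nonnegative integer matrices $B,\Gamma$ and a rational number $V$ such that no algorithm decides, given a strictly positive rational vector $\beta$, whether*

$$\max\Big\{\int_0^1\sum_iu_i\,dt:\ \ Bu(t)\le\beta+\Gamma\int_0^tu\,ds,\ \ u(t)\ge0\Big\}=V.$$

**Proof.** Use controls $u^+,u^-\in\mathbb R^m$ and $u_0\in\mathbb R$. Write $v=u^+-u^-$ and $\Sigma=\sum_i(u_i^++u_i^-)$. Let the integer $N$ exceed the absolute values of all entries of $D$, $C$ and every $b(\pi)$. Impose

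$$u^++u^-\le\mathbf 1,\qquad u_0\le1+\int_0^t\Sigma\,ds, \tag{17}$$

and, for both choices of sign,

$$\pm Dv+N(\Sigma+u_0)\mathbf 1\le\pm b+N(m+1)\mathbf 1+\int_0^t(N\Sigma\,\mathbf 1\mp Cv)\,ds. \tag{18}$$

All coefficients of the controls are nonnegative, and all constant terms are positive. The maximum is attained, by weak compactness.

By (17), $\int_0^1(\Sigma+u_0)\,dt\le V:=1+3m/2$. Equality holds exactly when $u^++u^-=\mathbf 1$ and $u_0=1+mt$ almost everywhere. For such controls $v$ is an arbitrary function with $|v|\le1$, and (18) reduces to (13). Apply Lemma 3. ∎

Finally, mixed constraints can be avoided altogether.

**Theorem 6.** *There are a controllable pair of integer matrices $(A,B)$ with $A^2=0$ and a rational polytope $\Omega$ containing the origin in its interior, for which the following holds. For the system $\dot x=Ax+Bu$, $|u|\le1$, each of these questions about a rational initial state is undecidable:*

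*a) whether the state can be kept in $\Omega$ during $[0,1]$;*

*b) whether it can be kept in $\Omega$ forever;*

*c) whether it can be steered to the origin within $\Omega$.*

**Proof.** Take vectors $\eta,r$ of the same dimension as $b$, and scalars $p,g$. The phase vector is $(\eta,r,p,\dot p,g)$. The controls are $v$, scalars $e,e_0$, and vectors $e',e''$. Consider

$$\dot\eta=Cv+e'-e\mathbf 1,\qquad\dot r=\eta+Dv+e''-e\mathbf 1,\qquad\ddot p=e,$$

$$\dot g=(e_0-e)+\sum_i(e_i'-e)+\sum_i(e_i''-e).$$

Here $A^2=0$. The range of $B$ contains every coordinate direction except that of $p$, so the pair is controllable. For a large integer $M$ define $\Omega$ by

$$|p|,\ |\dot p|,\ |g|\le1,\qquad|\eta|\le M,\qquad|r|\le M(1+g).$$

Start from $\eta=-b(\pi)$, $r=0$, $p=-\frac12$, $\dot p=-1$, $g=-1$.

Suppose that the state stays in $\Omega$ during $[0,1]$. Since

$$-1\le p(1)=-\tfrac32+\int_0^1(1-t)e\,dt,$$

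we have $e=1$ almost everywhere. Then $\dot g\le0$, so $g\equiv-1$, and all components of $e_0,e',e''$ equal $1$. Hence $r\equiv0$, and the equations for $\eta$ and $r$ show that $v$ solves (13).

Conversely, a solution of (13), with all other controls equal to $1$, leads at time $1$ to $p=g=-1$, $\dot p=0$, $r=0$. Continue with $v=0$ in three stages.

1. On $[1,2]$ take $e_0=1$ and the other controls zero. Then $1+g=t-1$ and $r=(t-1)\eta(1)$.
2. Take $e=1$ on $[2,3]$ and $e=-1$ on $[3,4]$, with every component of $e_0,e',e''$ equal to $e$. This brings $p,\dot p$ to zero and keeps $g=0$.
3. Take $e=0$. Use small $e'$ to bring $\eta$ to zero, and then small $e''$ to bring $r$ to zero. Choose $e_0$ so that $\dot g=0$.

Since the $b(\pi)$ are bounded, one integer $M$ keeps all these trajectories in $\Omega$. For the initial states considered, each of a), b), c) is therefore equivalent to the solvability of (13). Apply Lemma 3. ∎

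**Corollary 3.** *For the problems (14) with rational $b$, optimality of the zero process admits no complete system of finite certificates. That is, no algorithm that takes $b$ and a finite text accepts some text exactly for those $b$ for which the zero process is optimal.*

**Proof.** Running such an algorithm on all texts and all $b(\pi)$ in parallel would enumerate the programs that never halt. These programs do not form a recursively enumerable set. ∎
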